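# Robust Hypothesis Testing with Abstention: Conditional Errors and Breakdown Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector that may abstain under attack can have exponentially small error probabilities and still be wrong whenever it returns a verdict. We study the worst-case probability of error *given a verdict* in binary hypothesis testing with adversarially contaminated samples. For memoryless ingress, fixed weight uniform ingress and strong contamination, we give a single-letter characterization of the achievable exponents. We also determine the exact contamination level at which verdicts become worthless. Relative to tests that never abstain, the largest possible gain in this level is a factor of 1, $e$ and 2 in the three models, respectively.

## I. Introduction

When a detector abstains, a common response is to collect new samples, run it again, and act on the first verdict it returns. An adversary with access to the samples can exploit this. It can force an abstention whenever the data favour the truth, and wait for a batch on which it can forge the wrong verdict. The relevant error probability is then the one conditioned on not abstaining.

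Managoli, Sahasranand and Prabhakaran [1] studied the test of $P_0$ against $P_1$ in which the detector must decide correctly on clean samples but may abstain on contaminated ones. They found the optimal error exponents under three contamination models. In their solution the two adversarial exponents do not trade off, and in the two ingress models the adversary gains nothing by seeing the samples. Their criterion does not charge for abstentions under attack, and their optimal detector can have conditional error equal to one (Remark 1). We ask when a verdict can be trusted in their models, and how much.

Conditional error is the usual measure of risk in selective classification [2], [3], and repeating after an erasure goes back to Forney [4]. Regula, Lami and Wilde [5] found conditional error exponents when abstention is unconstrained, with a regularized formula for a composite alternative. For two simple hypotheses, Ji and Regula [6] obtained the trade-off with the probability of a verdict and connected it to the strong converse exponent of Han and Kobayashi [7]. Our function $F_j$ below is an adversarial counterpart of that trade-off. Robust tests that never abstain are treated in [8], [9], their sample complexity in [10], and sequential adversarial tests in [11]. Tramèr [12] showed that abstention doubles the tolerable attack radius under an unconditional criterion. We use Huber's least favourable pair [8] and a coupling bound of Yu [13]. To our knowledge, conditional errors have not been studied in the models of [1].

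We characterize the achievable exponents in all three models (Theorem 1). The two adversarial exponents now trade off. The optimal detector also returns verdicts, possibly with exponentially small probability, on an additional set of types that the adversary cannot always escape.

The three models have different breakdown points (Theorems 2, 3 and 5). With $t=d_{\rm TV}(P_0,P_1)$, the tolerable contamination levels are as follows.

| Model | No abstention | Conditional error (this paper) | Unconditional error [1] |
|---|---|---|---|
| Memoryless ingress | $\frac t{1+t}$ | $\frac t{1+t}$ | $1-\max_j\min_x\frac{P_{1-j}(x)}{P_j(x)}$ |
| Fixed weight ingress | $\frac t{1+t}$ | from $\frac t{1+t}$ to $\frac{\tau(t)}{1+\tau(t)}$ | same as above |
| Strong contamination | $\frac t2$ | from $\frac t2$ to $\min\{t,\frac12\}$ | $t$ |

Here $\tau(t)$ is explicit, with $\tau(t)\sim et$ as $t\to0$. We give the exact level for each pair $(P_0,P_1)$, and both ranges are sharp for every $t$. Seeing the samples remains useless to the adversary under memoryless ingress, but can be decisive under fixed weight ingress (Theorem 4).

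*Notation.* Logarithms are natural, and $\bar j=1-j$ for $j\in\{0,1\}$. We write $\Delta$ for the distributions on $\mathcal X$, $\Delta_n$ for the types of length $n$, and $P_{y^n}$ for the type of $y^n$. Put $B_{\rm KL}(P,\rho)=\{q:D(q\|P)\le\rho\}$. Binary relative entropy is $D_2(\cdot\|\cdot)$, with scalar arguments. The Rényi divergence is $D_\sigma(P\|Q)=\frac1{\sigma-1}\log\sum_xP(x)^\sigma Q(x)^{1-\sigma}$. For a vector $m$, let $|m|=\sum_xm(x)$ and $m(f)=\sum_xm(x)f(x)$. Inequalities between vectors are pointwise.

## II. Problem Statement

The alphabet $\mathcal X$ is finite, $P_0\ne P_1$ have full support, and $0<\varepsilon<1$. Under $\mathcal H_j$ we have $X^n\sim P_j^n$. An adversary $A$, if present, sees $X^n$ and turns it into $Y^n$ in one of the following ways [1].

- **Memoryless ingress** ($\mathsf{Ber}$): it may overwrite a random set of positions that contains each position independently with probability $\varepsilon$.
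- **Fixed weight uniform ingress** ($\mathsf{Unif}$): it may overwrite a uniformly random set of $k=\lceil n\varepsilon\rceil$ positions.
- **Strong contamination** ($\mathsf{SC}$): it may overwrite any set of at most $n\varepsilon$ positions.

The random sets are independent of $X^n$ and are revealed to the adversary. The adversary knows the hypothesis and the test, but not the test's private randomness. An ingress adversary is *oblivious* if it draws its list of replacement symbols in advance, without seeing the samples or the positions.

For a randomized test $\phi_n:\mathcal X^n\to\{0,1,\bot\}$, define

$$
E_j(n)=P_j^n\big(\phi_n(X^n)\ne j\big),\qquad
C_j(n)=\sup_A\mathbb P_{j,A}\big(\phi_n(Y^n)=\bar j\ \big|\ \phi_n(Y^n)\ne\bot\big).
$$

The supremum is over adversaries for which a verdict has positive probability.

Suppose that the test is repeated on fresh batches until it returns a verdict. In each round, whatever the history, the probability of a wrong verdict is at most $C_j(n)$ times the probability of a verdict. So the final verdict is wrong with probability at most $C_j(n)$. An adversary that repeats a near-worst strategy approaches this bound.

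A positive quadruple $(\lambda_0,\lambda_1,\mu_0,\mu_1)$ is *achievable* if some sequence of tests satisfies

$$
E_j(n)\le e^{-n(\lambda_j-o(1))},\qquad C_j(n)\le e^{-n(\mu_j-o(1))},\qquad j=0,1.
$$

Let $\Lambda_c$ be the set of achievable quadruples. All closures are taken in the positive orthant, where $\Lambda_c$ is closed by a diagonal argument. One may also limit the expected number of repetitions by requiring

$$
\inf_A\mathbb P_{j,A}(\phi_n=j)\ge e^{-n(\nu_j+o(1))},\qquad j=0,1. \tag{1}
$$

We call $\varepsilon^*$ the *breakdown point* if both of the following hold.

- For $\varepsilon<\varepsilon^*$, the set $\Lambda_c$ is nonempty.
- For $\varepsilon>\varepsilon^*$, every sequence of tests with $E_0(n),E_1(n)\to0$ has $\liminf_n(C_0(n)+C_1(n))\ge1$.

In the second case a verdict is no better than a coin toss.

In each model, the types that the adversary can produce are determined by a random *state* $s$. Let $S_n$ be the set of possible states and $\pi_j$ the law of the state under $\mathcal H_j$. Let $R_n(s)\subseteq\Delta_n$ be the set of types that can be produced in state $s$. The table gives the limiting state space $S$, the reachable set $R(s)\subseteq\Delta$, and the rate function $I_j$.

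| Model | State | $S$ | $R(s)$ | $I_j(s)$ |
|---|---|---|---|---|
| $\mathsf{Ber}$ | counts $m$ of the inaccessible samples, divided by $n$ | $\{m\ge0:\lvert m\rvert\le1\}$ | $\{p:p\ge m\}$ | $D\big((m,1-\lvert m\rvert)\,\Vert\,((1-\varepsilon)P_j,\varepsilon)\big)$ |
| $\mathsf{Unif}$ | type $q$ of the inaccessible samples | $\Delta$ | $\{p:p\ge(1-\varepsilon)q\}$ | $(1-\varepsilon)D(q\Vert P_j)$ |
| $\mathsf{SC}$ | type $q$ of $X^n$ | $\Delta$ | $\{p:d_{\rm TV}(p,q)\le\varepsilon\}$ | $D(q\Vert P_j)$ |

Each $I_j$ is continuous on the compact set $S$. The following claim, proved in Appendix A, handles rounding.

**Claim 1.** *The following hold in each model, also along subsequences.*

*(a) We have $|S_n|\le(n+1)^{|\mathcal X|}$, and $\pi_j(s)=e^{-n(I_j(s)+o(1))}$ uniformly on $S_n$. Every $s\in S$ is a limit of states $s_n\in S_n$.*

*(b) If $s_n\to s$, $p_n\to p$ and $p_n\in R_n(s_n)$, then $p\in R(s)$.*

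*(c) Let $p\in R(s)$. For any states $s_n\to s$ there are types $p_n\to p$ with $p_n\in R_n(s_n)$. For any types $p_n\to p$ there are states $s_n\to s$ with $p_n\in R_n(s_n)$.*

For nonempty compact $K\subseteq\Delta$, the cost of reaching $K$ under $\mathcal H_j$ is

$$
J_j(K)=\min\{I_j(s):R(s)\cap K\ne\varnothing\}.
$$

Suppose that all limit points of sequences $p_n\in K_n$ lie in $K$. Then (a), (b) and compactness give

$$
\sup_A\mathbb P_{j,A}(P_{Y^n}\in K_n)\le e^{-n(J_j(K)-o(1))}. \tag{2}
$$

## III. The Trade-off Common to the Three Models

For $\lambda>0$ and $r\ge0$, define

$$
U_j(\lambda)=J_j\big(B_{\rm KL}(P_{\bar j},\lambda)\big),\qquad
F_j(r)=\sup_{s:\,I_{\bar j}(s)\le r}\big[J_j(R(s))+r-I_{\bar j}(s)\big].
$$

The quantity $U_j(\lambda_{\bar j})$ is the optimal unconditional adversarial exponent found in [1]. Taking the state with $I_{\bar j}(s)=0$ shows that $F_j(r)\ge r$.

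**Theorem 1.** *In each of the three models, $\Lambda_c$ is the closure of the set of positive quadruples for which*

$$
B_{\rm KL}(P_0,\lambda_0)\cap B_{\rm KL}(P_1,\lambda_1)=\varnothing \tag{3}
$$

*and there exist $r_0,r_1\ge0$ with*

$$
\mu_j+r_j\le\min\{U_j(\lambda_{\bar j}),\,F_j(r_{\bar j})\},\qquad j=0,1. \tag{4}
$$

*Under the additional requirement (1), the same holds with $r_j\le\nu_j$.*

Here $e^{-nr_j}$ is the probability of a correct verdict that the detector guarantees under every attack. Let $G_j=\sup_s[J_j(R(s))-I_{\bar j}(s)]$. Since $F_j(r)\le r+G_j$, adding the two inequalities in (4) gives

$$
\mu_0+\mu_1\le G_0+G_1. \tag{5}
$$

Section VI gives examples in which (5) is the exact trade-off.

**Remark 1.** Up to an arbitrarily small slack in the radii, the detector of [1] declares $j$ on $B_{\rm KL}(P_j,\lambda_j)$ and abstains elsewhere. By Pinsker's inequality, the first ball has total variation diameter at most $\sqrt{2\lambda_0}$. Under $\mathsf{Unif}$ and $\mathsf{SC}$, every $R_n(s)$ has diameter at least $\varepsilon-o(1)$. If $\lambda_0<\varepsilon^2/2$, the adversary can therefore always avoid verdict 0, while leaving untouched any sample that yields verdict 1. That detector then has $C_0(n)=1$ for all large $n$.

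*Achievability.* Write $B_j=B_{\rm KL}(P_j,\lambda_j)$. After decreasing $\mu_0,\mu_1$ by an arbitrarily small amount, (4) provides states $s_0,s_1$ with

$$
a_j:=r_j-I_j(s_j)\ge0,\qquad \mu_j+r_j\le J_j(R(s_{\bar j}))+a_{\bar j}.
$$

The sets $B_0\cup R(s_0)$ and $B_1\cup R(s_1)$ are disjoint. Indeed, the balls are disjoint by (3). If $R(s_j)$ met $B_{\bar j}$, then $U_j(\lambda_{\bar j})\le I_j(s_j)\le r_j$, contrary to (4). If $R(s_0)$ met $R(s_1)$, then $J_j(R(s_{\bar j}))\le I_j(s_j)$. This would give $\mu_j+a_j\le a_{\bar j}$ for both $j$, which is impossible.

Choose $s_j^n\in S_n$ with $s_j^n\to s_j$. By Claim 1(b), the following detector is well defined for large $n$. It declares $j$ with probability

$$
\begin{cases}1,&P_{y^n}\in B_j,\\ e^{-na_j},&P_{y^n}\in R_n(s_j^n)\setminus B_j,\\ 0,&\text{otherwise,}\end{cases}
$$

and abstains with the remaining probability.

Sanov's theorem gives $E_j(n)\le e^{-n(\lambda_j-o(1))}$. In state $s_j^n$ the adversary cannot leave $R_n(s_j^n)$, so every $A$ has

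$$
\mathbb P_{j,A}(\phi_n=j)\ge\pi_j(s_j^n)e^{-na_j}=e^{-n(r_j+o(1))}.
$$

On the other hand, (2) gives

$$
\mathbb P_{j,A}(\phi_n=\bar j)\le e^{-n(U_j(\lambda_{\bar j})-o(1))}+e^{-n(J_j(R(s_{\bar j}))+a_{\bar j}-o(1))}\le e^{-n(\mu_j+r_j-o(1))}.
$$

Dividing the two bounds proves achievability, including (1) when $r_j\le\nu_j$.

*Converse.* We extract such states $s_0,s_1$ from an arbitrary sequence of tests. Let $(\lambda_0,\lambda_1,\mu_0,\mu_1)$ be achievable. Fix $0<\lambda_j'<\lambda_j$ and $0<\mu_j'<\mu_j$, and put $\kappa_j=e^{-n\mu_j'}$. For large $n$,

$$
\mathbb P_{j,A}(\phi_n=\bar j)\le\tfrac12\kappa_j\,\mathbb P_{j,A}(\phi_n=j)\quad\text{for all }A. \tag{6}
$$

Each model is invariant under permutations of the positions. Randomly permuting the input of the test therefore preserves both (6) and $E_j(n)$. So we may assume that the test declares $j$ with a probability $g_j(p)$ that depends only on the type $p$. Set

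$$
h_j=\kappa_jg_j-g_{\bar j},\qquad \underline h_j(s)=\min_{p\in R_n(s)}h_j(p). \tag{7}
$$

Let $A_j$ be an adversary that always produces a minimizing type. By (6),

$$
\sum_s\pi_j(s)\underline h_j(s)\ge\tfrac12\kappa_j\,\mathbb P_{j,A_j}(\phi_n=j)\ge0. \tag{8}
$$

Suppose that types $p_n$ converge to $p\in B_{\rm KL}(P_j,\lambda_j')$. Since $(1-g_j(p_n))e^{-n(D(p\|P_j)+o(1))}\le E_j(n)$, we have

$$
g_j(p_n)\to1,\qquad h_{\bar j}(p_n)\to-1. \tag{9}
$$

This proves (3) for $\lambda_0',\lambda_1'$. It also shows that each sum in (8) has a negative term, so its largest term is positive. Let $s_j^n$ be the state giving that largest term, and define

$$
\gamma_j=\min_{p\in R_n(s_j^n)}g_j(p)>0,\qquad W_j=\pi_j(s_j^n)\gamma_j.
$$

Every term in (8) is at most $\kappa_jW_j$. As the sum is nonnegative,

$$
-\pi_j(s)h_j(p)\le|S_n|\,\kappa_jW_j\qquad\text{whenever }p\in R_n(s). \tag{10}
$$

Pass to a subsequence on which $s_j^n\to s_j$ and $-\frac1n\log W_j\to r_j\in[0,\infty]$.

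First take any $s$ and any $p\in R(s)\cap B_{\rm KL}(P_{\bar j},\lambda'_{\bar j})$. Approximate them as in Claim 1(c), and apply (9) and (10). This gives $\mu_j'+r_j\le I_j(s)$, and hence $\mu_j'+r_j\le U_j(\lambda'_{\bar j})$. In particular $r_j$ is finite, and $-\frac1n\log\gamma_j\to r_j-I_j(s_j)\ge0$.

Next, $h_{\bar j}>0$ throughout $R_n(s_{\bar j}^n)$. On that set we therefore have $g_j<\kappa_{\bar j}g_{\bar j}$, and so

$$
h_j\le-(1-\kappa_0\kappa_1)\gamma_{\bar j}.
$$

Take any $s$ and any $p\in R(s)\cap R(s_{\bar j})$. Claim 1(c) first gives types $p_n\in R_n(s^n_{\bar j})$ tending to $p$. It then gives states tending to $s$ from which $p_n$ is reachable. Now (10) yields

$$
\mu_j'+r_j\le I_j(s)+r_{\bar j}-I_{\bar j}(s_{\bar j}).
$$

Minimizing over $s$ gives $\mu_j'+r_j\le F_j(r_{\bar j})$.

Finally, (8) gives $\mathbb P_{j,A_j}(\phi_n=j)\le2|S_n|W_j$, so (1) implies $r_j\le\nu_j$. Letting $\lambda_j'\uparrow\lambda_j$ and $\mu_j'\uparrow\mu_j$ finishes the proof. ∎

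## IV. Memoryless Ingress Contamination

In this model the region has a closed form. Suppose $\varepsilon<t/(1+t)$. As $b$ increases from 1, the mass of $\max\{P_j,P_{\bar j}/b\}$ decreases continuously from $1+t$ to 1. Hence there are $b_0,b_1>1$ for which

$$
Q_j=(1-\varepsilon)\max\{P_j,\,P_{\bar j}/b_j\}
$$

are probability distributions. They form Huber's least favourable pair [8]. Define

$$
U_j^*(\lambda)=\sup_{0<\sigma<1}\Big[D_\sigma(P_{\bar j}\|Q_j)-\frac{\sigma\lambda}{1-\sigma}\Big],\qquad
F_j^*(r)=\inf_{\sigma>1}\Big[D_\sigma(Q_{\bar j}\|Q_j)+\frac{\sigma r}{\sigma-1}\Big].
$$

**Theorem 2.** *The breakdown point under memoryless ingress is $t/(1+t)$. Below it, $\Lambda_c$ is the region of Theorem 1 with $U_j^*,F_j^*$ in place of $U_j,F_j$. Both statements remain true if the adversary is required to be oblivious.*

*Converse.* If $\varepsilon\ge t/(1+t)$, some distribution $Q$ dominates $(1-\varepsilon)\max\{P_0,P_1\}$. An oblivious adversary with i.i.d. replacements can then produce $Q^n$ under either hypothesis. Since $Q$ has full support, every test that does not always abstain has $C_0(n)+C_1(n)\ge1$.

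For smaller $\varepsilon$, such an adversary can produce $Q_j^n$ under $\mathcal H_j$. Only product measures are now involved, so we may assume that the test depends on the type. Then (9) applies and gives (3) for any $\lambda_j'<\lambda_j$.

Along a subsequence, let $-\frac1n\log Q_j^n(\phi_n=j)\to r_j$. The limits are finite because $Q_j\ge(1-\varepsilon)P_j$. The bound on $C_j(n)$ gives

$$
Q_j^n(\phi_n=\bar j)\le e^{-n(\mu_j+r_j-o(1))}.
$$

Together with (9), this implies

$$
\mu_j+r_j\le\min_{p\in B_{\rm KL}(P_{\bar j},\lambda'_{\bar j})}D(p\|Q_j)=U_j^*(\lambda'_{\bar j}).
$$

The equality is the standard dual form of Hoeffding's exponent [15], [16]. For $\sigma>1$, data processing gives

$$
Q_{\bar j}^n(\phi_n=\bar j)^\sigma\,Q_j^n(\phi_n=\bar j)^{1-\sigma}\le e^{n(\sigma-1)D_\sigma(Q_{\bar j}\|Q_j)}.
$$

Taking exponents yields $\mu_j+r_j\le F_j^*(r_{\bar j})$.

*Achievability.* This follows from Theorem 1 and the next claim, proved in Appendix B.

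**Claim 2.** *For $\varepsilon<t/(1+t)$, we have $U_j\ge U_j^*$ and $F_j\ge F_j^*$.*

To see that the region is nonempty, take $r_0=r_1=0$. We have $F_j^*(0)=D(Q_{\bar j}\|Q_j)>0$. Also $U_j^*(\lambda)>0$ for small $\lambda$, since $d_{\rm TV}(Q_j,P_j)\le\varepsilon<t$ forces $Q_j\ne P_{\bar j}$. ∎

## V. Fixed Weight Uniform Ingress Contamination

A hard limit on the number of corruptions lets the detector survive beyond the level at which $R(P_0)$ and $R(P_1)$ meet. The claims in this section also cover strong contamination. Put

$$
(w,\alpha)=\Big(1-\varepsilon,\ \frac{\varepsilon}{1-\varepsilon}\Big)\ \text{ for }\mathsf{Unif},\qquad (w,\alpha)=(1,\,2\varepsilon)\ \text{ for }\mathsf{SC}.
$$

In both models $I_j(q)=wD(q\|P_j)$, and

$$
R(q)\cap R(q')\ne\varnothing\iff d_{\rm TV}(q,q')\le\alpha. \tag{11}
$$

For $\mathsf{Unif}$, this holds because $\max\{q,q'\}$ has mass $1+d_{\rm TV}(q,q')$. For $\mathsf{SC}$, it follows from the triangle inequality and by taking the midpoint.

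Let $d(\rho)$ be the Hausdorff distance, in total variation, between the two relative entropy balls of radius $\rho$:

$$
d(\rho)=\max_{j}\ \max_{q\in B_{\rm KL}(P_j,\rho)}\ \min_{q'\in B_{\rm KL}(P_{\bar j},\rho)}d_{\rm TV}(q,q').
$$

Thus $d(0)=t$. The cost of imitating the other hypothesis is measured by

$$
c_j(\varepsilon)=\min\{D(q\|P_j):P_{\bar j}\in R(q)\},\qquad c(\varepsilon)=\min\{c_0(\varepsilon),c_1(\varepsilon)\}.
$$

Consider the condition

$$
d(\rho)>\alpha\quad\text{for some }0\le\rho<c(\varepsilon). \tag{12}
$$

As $\varepsilon$ grows, $\alpha$ increases and $c(\varepsilon)$ does not. So (12) holds on an initial interval of values of $\varepsilon$. Denote its right endpoint by $\varepsilon^*_{\mathsf{Unif}}$ or $\varepsilon^*_{\mathsf{SC}}$, according to the model. Finally, let

$$
\tau(t)=\max\{\tau\in[0,1]:D_2(\tau\|t)\le-\log(1-t)\},\qquad T=\{x:P_1(x)>P_0(x)\}.
$$

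**Theorem 3.** *The breakdown point under fixed weight uniform ingress is $\varepsilon^*_{\mathsf{Unif}}$. It satisfies*

$$
\frac t{1+t}\le\varepsilon^*_{\mathsf{Unif}}\le\frac{\tau(t)}{1+\tau(t)}\le e\cdot\frac t{1+t}.
$$

*The first inequality is strict whenever $P_0(T)+P_1(T)\ne1$. For every $t$, the first bound is attained on a binary alphabet and the second is approached on a ternary alphabet. The constant $e$ cannot be reduced.*

We outline the argument here. The claims and the bounds are proved in Appendix C.

*Achievability.* Condition (12) provides a state that is exponentially more likely under one hypothesis than any state confusable with it is under the other. The state is also more likely than a successful imitation. The detector of Theorem 1 uses it as $s_0$ or $s_1$.

**Claim 3.** *Under $\mathsf{Unif}$ and $\mathsf{SC}$, $\Lambda_c\ne\varnothing$ if and only if (12) holds.*

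*Converse.* Above the threshold, the adversary can make the two hypotheses produce identical types, except on an event much rarer than a successful imitation. Let $N=n-k$ for $\mathsf{Unif}$ and $N=n$ for $\mathsf{SC}$.

**Claim 4.** *Let $\varepsilon$ exceed the threshold defined by (12). There are $\rho_0>c(\varepsilon)$ and couplings $(V_0,V_1)$ of $\pi_0,\pi_1$ such that*

$$
\mathbb P\big(R_n(V_0)\cap R_n(V_1)=\varnothing\big)\le e^{-N(\rho_0-o(1))}.
$$

**Claim 5.** *For such $\varepsilon$, every sequence of tests with $E_0(n),E_1(n)\to0$ has $\liminf_n(C_0(n)+C_1(n))\ge1$.*

The attack behind Claim 5 looks at the samples. Unlike in Theorem 2 and in [1], this cannot be avoided.

**Theorem 4.** *There are binary $P_0,P_1$ and a level $\varepsilon>\varepsilon^*_{\mathsf{Unif}}$ at which a positive quadruple is achievable against all oblivious fixed weight adversaries.*

This is also proved in Appendix C. We do not determine the full region against oblivious adversaries in this model.

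## VI. Strong Contamination

**Theorem 5.** *The breakdown point under strong contamination is $\varepsilon^*_{\mathsf{SC}}$. It satisfies*

$$
\frac t2\le\varepsilon^*_{\mathsf{SC}}\le\min\Big\{t,\frac12\Big\}.
$$

*The first inequality is strict whenever $P_0(T)+P_1(T)\ne1$. For every $t$, the lower bound is attained on a binary alphabet and the upper bound is approached on a ternary alphabet.*

Achievability and the converse are Claims 3 and 5 with $\alpha=2\varepsilon$. The bounds are proved in Appendix D.

**Remark 2.** For unconditional errors, abstention always raises the tolerable level from $t/2$ to $t$ [1], [12]. After conditioning, anything from none to almost all of this gain may survive. The gain costs time. When $\alpha\ge t$ we have $F_0(0)=F_1(0)=0$, so Theorem 1 rules out (1) with $\nu_0=\nu_1=0$.

We close with an exact trade-off between the adversarial exponents. For $P_j={\rm Ber}(p_j)$ with $p_0<p_1$, write

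$$
\psi_j(\theta)=\log(1-p_j+p_je^\theta),\qquad\psi=\psi_1-\psi_0.
$$

**Claim 6.** *Consider $\mathsf{Unif}$ or $\mathsf{SC}$ with $p_0+p_1=1$ and $\alpha<t$. Let $\theta>0$ solve $\psi'(\theta)=\alpha$, and put*

$$
G=w(\psi(\theta)-\alpha\theta),\qquad\iota=wD_2(\psi_1'(\theta)\|p_1).
$$

*Suppose that (3) holds and that $U_j(\lambda_{\bar j})\ge\iota+2G$ for both $j$. Then a positive pair $(\mu_0,\mu_1)$ is achievable together with $(\lambda_0,\lambda_1)$ if and only if $\mu_0+\mu_1\le2G$.*

For example, test ${\rm Ber}(0.1)$ against ${\rm Ber}(0.9)$ under strong contamination, with $\varepsilon=0.35$ and $\lambda_0=\lambda_1=0.01$. Then $U_j\approx0.52$, $G\approx0.079$ and $\iota\approx0.033$. The unconditional adversarial exponents fill a square of side about $0.52$. The detector of [1] attains its corner, yet has conditional error one by Remark 1. The achievable conditional exponents fill the triangle $\mu_0+\mu_1\le2G\approx0.158$.

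## Appendix A: Proof of Claim 1

Part (a) is the method of types [17]. For $\mathsf{Ber}$, apply it to $\mathcal X$ with one extra symbol marking the accessible positions.

In the ingress models, let $m_n$ be the counts of the inaccessible samples divided by $n$. Then $R_n=\{p\in\Delta_n:p\ge m_n\}$. For $\mathsf{SC}$, $R_n(q)=\{p\in\Delta_n:d_{\rm TV}(p,q)\le\varepsilon\}$. Part (b) follows by taking limits.

For (c) in the ingress models, write $p=m+(1-|m|)u$ with $u\in\Delta$, where $m=(1-\varepsilon)q$ for $\mathsf{Unif}$. Given the states, fill the accessible positions with a type closest to $u$. Given the types $p_n$, take $m_n=\lfloor n\min\{m,p_n\}\rfloor/n$, which tends to $m$. For $\mathsf{Unif}$, then add or remove $o(n)$ counts, keeping $0\le m_n\le p_n$, until the total count is $n-k$.

For $\mathsf{SC}$, choose the missing sequence to be any sequence of types with the required limit. The two types are then at distance at most $\varepsilon+o(1)$. Move $o(n)$ counts of the chosen type towards the given one until the distance is at most $\varepsilon$. ∎

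## Appendix B: Proofs for Memoryless Ingress Contamination

*Proof of Claim 2.* By symmetry take $j=0$. Let $\ell=P_1/P_0$ and $L=Q_1/Q_0$. Then $L$ is $\ell$ clipped to $[1/b_1,b_0]$, and $P_1/Q_0=\min\{\ell,b_0\}/(1-\varepsilon)$. The measure $Q_0-(1-\varepsilon)P_0$ has mass $\varepsilon$ and is supported on $\{\ell>b_0\}$. The measure $Q_1-(1-\varepsilon)P_1$ has mass $\varepsilon$ and is supported on $\{\ell<1/b_1\}$.

Let $f$ be a function equal to its maximum throughout $\{\ell>b_0\}$. For $p\in R(m)$, the variational formula for relative entropy gives

$$
\begin{aligned}
I_0(m)&\ge m(f)+(1-|m|)\max f-\log\big((1-\varepsilon)P_0(e^f)+\varepsilon e^{\max f}\big)\\
&\ge p(f)-\log Q_0(e^f).
\end{aligned}\tag{13}
$$

For the first inequality of the claim, put $v=\log(P_1/Q_0)$ and $Z=\sum_xP_1^\sigma Q_0^{1-\sigma}$, where $0<\sigma<1$. Let $p\in R(m)\cap B_{\rm KL}(P_1,\lambda)$. Then (13) gives $I_0(m)\ge\sigma p(v)-\log Z$. The variational formula for $D(p\|P_1)$ gives $\lambda\ge-(1-\sigma)p(v)-\log Z$. Hence

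$$
(1-\sigma)I_0(m)+\sigma\lambda\ge-\log Z,
$$

which proves $U_0\ge U_0^*$.

For the second inequality, let $\sigma\ge1$ and put

$$
Z_\sigma=Q_0(L^\sigma),\qquad p_\sigma=\frac{Q_1L^{\sigma-1}}{Z_\sigma},\qquad m_\sigma=\frac{(1-\varepsilon)P_1L^{\sigma-1}}{Z_\sigma}.
$$

The measure $p_\sigma-m_\sigma$ has mass $\varepsilon(\min L)^{\sigma-1}/Z_\sigma$ and is supported where $L$ is smallest. Substitution therefore gives

$$
I_1(m_\sigma)=(\sigma-1)p_\sigma(\log L)-\log Z_\sigma=D(p_\sigma\|Q_1).
$$

For the same reason, every $p\in R(m_\sigma)$ has $p(\log L)\ge p_\sigma(\log L)$. Applying (13) with $f=\sigma\log L$ yields

$$
J_0(R(m_\sigma))\ge\sigma p_\sigma(\log L)-\log Z_\sigma=D(p_\sigma\|Q_0).
$$

There are three cases.

- If $r=0$, the state $m_1$ gives $F_0(0)\ge D(Q_1\|Q_0)=F_0^*(0)$.
- If $r=D(p_\sigma\|Q_1)$ for some $\sigma>1$, then $F_0(r)\ge D(p_\sigma\|Q_0)=D_\sigma(Q_1\|Q_0)+\frac{\sigma r}{\sigma-1}\ge F_0^*(r)$.
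- Otherwise $r>D(p_\sigma\|Q_1)$ for all $\sigma$, by continuity. Then $F_0(r)\ge r+p_\sigma(\log L)$. As $\sigma\to\infty$, this tends to $r+\log\max L\ge F_0^*(r)$. ∎

## Appendix C: Proofs for Fixed Weight Uniform Ingress Contamination

The first three subsections apply to both $\mathsf{Unif}$ and $\mathsf{SC}$. In both models, $p\in R(q)$ implies $d_{\rm TV}(p,q)\le\varepsilon$. Pinsker's inequality therefore gives

$$
c(\varepsilon)\ge2(t-\varepsilon)_+^2,\qquad U_j(\lambda)\ge2w\big(t-\varepsilon-\sqrt{\lambda/2}\big)_+^2. \tag{14}
$$

### Achievability

*Proof of Claim 3.* By compactness, $U_j(\lambda)\uparrow wc_j$ as $\lambda\downarrow0$.

Assume (12). By symmetry, suppose that some $q\in B_{\rm KL}(P_1,\rho)$ is at distance greater than $\alpha$ from $B_{\rm KL}(P_0,\rho)$. By (11), $F_0(w\rho)\ge J_0(R(q))>w\rho$. Take

$$
r_1=w\rho,\qquad r_0=w\rho+\delta,\qquad\mu_0=\mu_1=\lambda_0=\lambda_1=\delta.
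$$

Since $F_1(r_0)\ge r_0$ and $\rho<c$, conditions (3) and (4) hold for small $\delta>0$.

Now assume that (12) fails. For each $q$ with $I_j(q)<wc$, there is $q'$ within distance $\alpha$ of $q$ with $I_{\bar j}(q')\le I_j(q)$. By (11), $F_0(r)=F_1(r)=r$ for all $r<wc$. If (4) held with positive $\mu_0,\mu_1$, the index $j$ with $c_j=c$ would have $r_j<wc$. Then $r_{\bar j}<F_{\bar j}(r_j)=r_j$, and in turn $r_j<F_j(r_{\bar j})=r_{\bar j}$. This is a contradiction. ∎

### Converse

*Proof of Claim 4.* We first find $\alpha'<\alpha$ and $\rho_0>c(\varepsilon)$ such that

$$
d(\rho)\le\alpha'\quad\text{for }0\le\rho\le\rho_0. \tag{15}
$$

Choose $\varepsilon'<\varepsilon$ at which (12) fails, and let $\alpha'$ be the corresponding value of $\alpha$.

- Suppose $c(\varepsilon')>0$, with the minimum attained at $j$ and $q$. Mixing a small amount of $P_j$ into $q$ strictly reduces $D(q\|P_j)$ and keeps $q$ feasible at level $\varepsilon$. So $c(\varepsilon)<c(\varepsilon')$, and any $\rho_0$ strictly between them works.
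- Suppose $c(\varepsilon')=0$. Then $c(\varepsilon)=0$, and $t\le\varepsilon'<\alpha'$ by (14). Since $d(\rho)\le t+\sqrt{\rho/2}$, any small $\rho_0>0$ works.

Deducing the coupling from (15) is one direction of Yu's large deviation theorem [13, Theorem 2]. We include a short proof. Note that $t=d(0)\le\alpha'$. Fix $\beta\in(0,1)$ with $\alpha'':=\alpha'+2\beta<\alpha$. For large $n$, any two states within distance $\alpha''$ have a common reachable type. This is because $N\alpha''\le k$ for $\mathsf{Unif}$ and $n\alpha''\le2\lfloor n\varepsilon\rfloor$ for $\mathsf{SC}$.

Strassen's theorem [14] states that

$$
\min_{\text{couplings}}\mathbb P\big(d_{\rm TV}(V_0,V_1)>\alpha''\big)=\max\big[\pi_0(K_0)+\pi_1(K_1)-1\big].
$$

The maximum is over sets $K_0,K_1\subseteq S_n$ such that every pair in $K_0\times K_1$ is at distance greater than $\alpha''$.

Suppose that the maximum is positive. By symmetry assume $\pi_0(K_0)>1/2$, so that $K_0$ contains a type within $o(1)$ of $P_0$. Let $q$ minimize $D(\cdot\|P_1)$ over $K_1$, with value $\rho$. Then

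$$
\pi_1(K_1)\le e^{-N(\rho-o(1))}.
$$

Moreover $d_{\rm TV}(q,P_1)\ge\alpha''-t-o(1)$, so $\rho$ is bounded away from zero.

Suppose $\rho\le\rho_0$. By (15), some $q'\in B_{\rm KL}(P_0,\rho)$ lies within $\alpha'$ of $q$. The distribution $(1-\beta)q'+\beta P_0$ lies in $B_{\rm KL}(P_0,(1-\beta)\rho)$ and within $\alpha'+\beta$ of $q$. A nearest type to it is within $\alpha''$ of $q$, and so is outside $K_0$. Hence, for large $n$,

$$
1-\pi_0(K_0)\ge e^{-N((1-\beta)\rho+o(1))}>\pi_1(K_1).
$$

This contradicts positivity of the maximum. So $\rho>\rho_0$, and the maximum is at most $\pi_1(K_1)\le e^{-N(\rho_0-o(1))}$. ∎

*Proof of Claim 5.* Suppose that $C_0(n)+C_1(n)\le1-\gamma$ along a subsequence, where $\gamma>0$. Put $\kappa_j=C_j(n)/(1-C_j(n))$. Then $\kappa_j\le1/\gamma$ and $\kappa_0\kappa_1\le1-\gamma$. Symmetrize the test as in Section III, and define $h_j,\underline h_j$ by (7) with these values of $\kappa_j$. The minimizing adversary shows that $\mathbb E\,\underline h_j(V_j)\ge0$. Under the coupling of Claim 4, the random variable

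$$
H=\underline h_0(V_0)+\kappa_0\,\underline h_1(V_1)
$$

therefore has nonnegative mean.

We always have $H\le\kappa_0+\kappa_0\kappa_1\le1/\gamma+1$. If the two states have a common reachable type $p$, then

$$
H\le h_0(p)+\kappa_0h_1(p)=-(1-\kappa_0\kappa_1)g_1(p)\le0.
$$

By symmetry assume $c=c_0$, attained at $q$. Since $E_1(n)\to0$, there are types $p_n\to P_1$ with $g_1(p_n)\to1$. Claim 1(c) gives states $s_n\to q$ from which $p_n$ is reachable. On the event $V_0=s_n$,

$$
H\le h_0(p_n)+\kappa_0\kappa_1\le-\gamma+o(1).
$$

Combining the three bounds gives

$$
0\le\mathbb EH\le-(\gamma-o(1))\,e^{-N(c+o(1))}+(1/\gamma+1)\,e^{-N(\rho_0-o(1))}.
$$

This is false for large $n$, because $\rho_0>c$. ∎

### The lower bound on the breakdown point

Let $\varepsilon_0$ be the level at which $\alpha=t$. It equals $t/(1+t)$ for $\mathsf{Unif}$ and $t/2$ for $\mathsf{SC}$, so $\varepsilon_0<t$. By (14), condition (12) holds with $\rho=0$ whenever $\varepsilon<\varepsilon_0$.

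*Strictness.* Put $v_j=P_j(T)(1-P_j(T))$. As $q$ ranges over $B_{\rm KL}(P_j,\rho)$, the value $q(T)$ ranges over $\{y:D_2(y\|P_j(T))\le\rho\}$. The endpoints of this interval are $P_j(T)\pm\sqrt{2\rho v_j}+O(\rho)$. Comparing the upper endpoints, or the lower endpoints, gives

$$
d(\rho)\ge t+\sqrt{2\rho}\,\big|\sqrt{v_1}-\sqrt{v_0}\big|-O(\rho).
$$

Now $v_1-v_0=t(1-P_0(T)-P_1(T))$. If this is nonzero, then $d(\rho)>t$ for all small $\rho>0$. By (14), condition (12) then holds slightly above $\varepsilon_0$.

*Equality.* Consider a binary pair in the notation of Section VI, and identify a distribution with its mean. We have $D_2(q\|p_j)=\sup_\theta[\theta q-\psi_j(\theta)]$. By (11) and the minimax theorem,

$$
J_j(R(q))=w\sup_\theta\big[\theta q-\alpha|\theta|-\psi_j(\theta)\big]. \tag{16}
$$

Subtracting $I_{\bar j}(q)$ and maximizing over $q$ gives

$$
G_0=w\sup_\theta\big[\psi(\theta)-\alpha|\theta|\big],\qquad G_1=w\sup_\theta\big[-\psi(\theta)-\alpha|\theta|\big]. \tag{17}
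$$

Write the log-odds of $p_1$ and $p_0$ as $x-\delta$ and $-x-\delta$, with $x>0$. Then $\psi(0)=0$ and

$$
\psi'(\theta)=\frac{\sinh x}{\cosh x+\cosh(\theta-\delta)}. \tag{18}
$$

By (5) and (17),

$$
\Lambda_c=\varnothing\quad\text{whenever}\quad\alpha\ge\bar\alpha:=\sup_{\theta\ne0}\psi(\theta)/\theta. \tag{19}
$$

For the symmetric pair, $\delta=0$ and so $\bar\alpha=\psi'(0)=t$. Its breakdown point is therefore $\varepsilon_0$.

### The upper bound in Theorem 3

We first show that

$$
d(\rho)\le\max\{\tau:D_2(\tau\|t)\le\rho\}. \tag{20}
$$

Let $\Pi$ be a coupling of $P_0,P_1$ whose coordinates differ with probability $t$. Given $q\in B_{\rm KL}(P_j,\rho)$, replace the $j$th marginal of $\Pi$ by $q$, keeping the conditional law of the other coordinate. The resulting law $\Pi'$ has $D(\Pi'\|\Pi)\le\rho$. By data processing, its other marginal $q'$ lies in $B_{\rm KL}(P_{\bar j},\rho)$, and its disagreement probability $\tau$ satisfies $D_2(\tau\|t)\le\rho$. Since $d_{\rm TV}(q,q')\le\tau$, (20) follows.

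For $t\ge1/2$ we have $\tau(t)=1$. The upper bounds in Theorem 3 then follow from $d\le1$.

For $t<1/2$, the equation $D_2(\tau\|t)=-\log(1-t)$ satisfied by $\tau=\tau(t)$ becomes

$$
\tau\,(1-\tau)^{(1-\tau)/\tau}=\frac t{1-t}.
$$

The second factor on the left lies between $1/e$ and 1, and tends to $1/e$ as $\tau\to0$. Hence

$$
\frac t{1-t}\le\tau(t)\le\frac{et}{1-t},\qquad\lim_{t\to0}\frac{\tau(t)}t=e. \tag{21}
$$

In particular, $\frac{\tau}{1+\tau}\le\frac{et}{1+(e-1)t}\le\frac{et}{1+t}$.

Suppose $\alpha>\tau(t)$. By (21), $\varepsilon>t$. The distribution $M=\min\{P_0,P_1\}/(1-t)$ then satisfies $(1-\varepsilon)M\le P_1$, so $c(\varepsilon)\le D(M\|P_0)\le-\log(1-t)$. By (20), condition (12) fails. This proves the upper bound.

For sharpness, let $\delta\downarrow0$ in

$$
P_0=(t+\delta,\ 1-t-2\delta,\ \delta),\qquad P_1=(\delta,\ 1-t-2\delta,\ t+\delta). \tag{22}
$$

By data processing, every $q$ satisfies

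$$
D(q\|P_0)\ge q(3)\log(1/\delta)-\log2. \tag{23}
$$

Fix $\varepsilon$ with $\alpha<\tau(t)$. Choose $\tau'$ and $\rho$ with $\max\{\alpha,t\}<\tau'<\tau(t)$ and $D_2(\tau'\|t)<\rho<-\log(1-t)$. For small $\delta$, the point $(0,1-\tau',\tau')$ lies in $B_{\rm KL}(P_1,\rho)$. By (23), $d(\rho)\ge\tau'-o(1)>\alpha$.

If $(1-\varepsilon)q\le P_1$, then $q(1)\le\delta/(1-\varepsilon)$. Hence $D(q\|P_0)\ge D_2(q(1)\|t+\delta)=-\log(1-t)-o(1)$. By symmetry, $c(\varepsilon)>\rho$ for small $\delta$. Thus (12) holds. The limit in (21) now shows that the constant $e$ is optimal. ∎

### Oblivious adversaries

*Proof of Theorem 4.* Use the binary pair in (18), with $x>0$ fixed and $\delta>0$ small. The function $\psi'$ has its unique maximum, $\tanh(x/2)$, at $\delta$. The ratio $\psi(\theta)/\theta$ is an average of $\psi'$. It extends continuously to $\theta=0$ with value $\psi'(0)<\psi'(\delta)$, and it vanishes at infinity. Hence $\bar\alpha<\psi'(\delta)$.

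Choose $\varepsilon$ with $\bar\alpha<\alpha<\psi'(\delta)$. By (19), $\varepsilon>\varepsilon^*_{\mathsf{Unif}}$.

Put $\theta_0=\delta$, and choose $\theta_1\in(\delta,2\delta]$ with $\psi(\theta_1)-\psi(\theta_0)>\alpha(\theta_1-\theta_0)$. Write $\beta=\theta_1-\theta_0$ and $u_j=\psi_j(\theta_1)-\psi_j(\theta_0)$. We can then pick $b$ with

$$
\varepsilon\beta+(1-\varepsilon)u_0<b<(1-\varepsilon)u_1. \tag{24}
$$

Since $0<\psi_j'<1$, we have $0<b<\delta$. With $y$ the number of ones in $Y^n$, define

$$
f_0=\tfrac12e^{\theta_0y-2\delta n},\qquad f_1=\tfrac12e^{\theta_1y-(2\delta+b)n}.
$$

Both lie in $[\frac12e^{-3\delta n},\frac12]$. The test declares $j$ on $B_{\rm KL}(P_j,\delta)$. Outside the two balls, it declares $j$ with probability $f_j$. For small $\delta$ the balls are disjoint, and both clean error exponents are at least $\delta$.

Fix a replacement list containing $i$ ones, where $0\le i\le k$. Under $\mathcal H_j$, the count $y$ is $i$ plus a ${\rm Bin}(n-k,p_j)$ variable. So

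$$
\frac1n\log\frac{\mathbb E_jf_1}{\mathbb E_jf_0}=\frac{i\beta}n+\Big(1-\frac kn\Big)u_j-b.
$$

By (24), there is $\mu>0$ such that $\mathbb E_jf_{\bar j}\le e^{-n\mu}\,\mathbb E_jf_j$ for both $j$, all $i$ and all large $n$.

Let $\eta$ be the probability under $\mathcal H_j$ that the observed type lies in $B_{\rm KL}(P_{\bar j},\delta)$. As $\delta\to0$ we have $t\to\tanh(x/2)$, while $\varepsilon<\tanh(x/2)/(1+\tanh(x/2))$. So (2) and (14) give $\eta\le e^{-4\delta n}$ for small $\delta$ and large $n$. Therefore

$$
\frac{\mathbb P_{j,A}(\phi_n=\bar j)}{\mathbb P_{j,A}(\phi_n=j)}\le\frac{\mathbb E_jf_{\bar j}+\eta}{\mathbb E_jf_j-\eta}\le\frac{e^{-n\mu}+2e^{-\delta n}}{1-2e^{-\delta n}}.
$$

This bound is uniform in the list, so it also holds for random lists. ∎

## Appendix D: Proofs for Strong Contamination

*Bounds in Theorem 5.* The lower bound, its strictness and its attainment were proved in Appendix C. Condition (12) requires $c(\varepsilon)>0$, which means $\varepsilon<t$. It also requires $2\varepsilon<1$. This proves the upper bound.

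For sharpness, fix $\varepsilon<\min\{t,1/2\}$. Use the pair (22) with $\rho=\log(1/t)$. The point $(0,0,1)$ lies in $B_{\rm KL}(P_1,\rho)$, so (23) gives $d(\rho)\to1>2\varepsilon$ as $\delta\to0$. Any $q$ within distance $\varepsilon$ of $P_1$ has $q(3)\ge t-\varepsilon>0$. By (23) and symmetry, $c(\varepsilon)\to\infty$. Hence (12) holds for small $\delta$. ∎

*Proof of Claim 6.* By (18) with $\delta=0$, the function $\psi$ is odd and is concave on $[0,\infty)$. So (17) gives $G_0=G_1=G$, and necessity follows from (5).

At $q=\psi_1'(\theta)$ we have $I_1(q)=\iota=w(\theta q-\psi_1(\theta))$. By (16), $J_0(R(q))\ge\iota+G$. Using symmetry, $F_j(r)=r+G$ for both $j$ and all $r\ge\iota$.

Given $\mu_0+\mu_1\le2G$, take $r_j=\iota+\frac12(\mu_{\bar j}-\mu_j)_+$. Then

$$
\mu_j+r_j-r_{\bar j}=\tfrac12(\mu_0+\mu_1)\le G,\qquad\mu_j+r_j\le\iota+2G\le U_j(\lambda_{\bar j}).
$$

Thus (4) holds. ∎
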